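\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nm}[1]{\lVert #1\rVert}

\title{The ADMM with two penalty operators:\\ acceleration, rigidity and memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tan's accelerated Alternating Direction Method of Multipliers (ADMM) uses a different penalty parameter in each of its two subproblems. We ask what happens when the subproblems use two different penalty \emph{operators} $Q$ and $P$. For a strongly convex plus smooth problem of condition number $\kappa$, a departure $\varepsilon$ from proportionality raises the iteration count of the best tuned algorithm to $\Theta(\sqrt\kappa+\varepsilon^2\kappa)$. A correction of the updates restores convergence on all convex problems exactly when $Q-P$ is zero or definite. In the definite case it is unique up to a scalar. For arbitrary $Q$ and $P$, we determine how many extra numbers a convergent stationary linear scheme must store: exactly $\min\{n_++n_-,\lceil (n_0+\min(n_+,n_-))/2\rceil\}$, where $(n_+,n_0,n_-)$ is the inertia of $Q-P$. The schemes we construct all recover the order $\sqrt\kappa$.
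\end{abstract}

\section{Introduction}
\subsection{Context}
The ADMM \cite{GM,GlM} minimizes a sum of two convex functions by solving in turn two subproblems, each of which contains one function and a quadratic penalty. Both penalties come from the same augmented Lagrangian, so they are equal. \textsc{Tan} \cite{Tan} observed that they need not be. With weights $1/\tau$ and $1/\tau'$, the algorithm is an overrelaxed Primal-Dual Hybrid Gradient (oPDHG) method \cite{CP} of parameter $\theta=\tau'/\tau$. In the \emph{smooth case}, where one function is strongly convex and the other has a Lipschitz gradient, this freedom improves the rate she obtains for the ADMM. Unequal scalar steps are now well understood \cite{DP,NAG,San,BRT}. In particular, the algorithm converges on all convex problems if and only if $\theta>1/2$ \cite{NAG}.

Penalties are often operators rather than scalars \cite{GB}, and the operator which makes one subproblem easy has no reason to suit the other. In the denoising example of \cite{Tan}, one subproblem is a linear system, which is easiest with a translation invariant penalty. The other one is solved pixel by pixel and accepts any pixelwise weights. It is therefore natural to ask how far Tan's decoupling can be pushed: \emph{can each subproblem have its own penalty operator, and at what cost?}

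\subsection{Contribution of this paper}
Let $Q$ and $P$ be the two penalty operators, acting on a space of dimension $N$. We answer the question in three steps.

We first keep Tan's updates. Their best worst-case iteration count in the smooth case is of order $\sqrt\kappa+\varepsilon^2\kappa$, where $\varepsilon$ measures how far $Q$ is from a multiple of $P$ (Theorem~\ref{thm:rate}). Acceleration thus survives only if $\varepsilon=O(\kappa^{-1/4})$.

We then allow an arbitrary operator in front of the residual, and we find all the choices which converge on every convex problem (Theorem~\ref{thm:class}). They exist only if $Q-P$ is zero or definite. In the definite case, the operator must be a multiple of the \emph{difference} $Q-P$. Tan's algorithm has this form only because her two penalties are proportional.

Finally, we allow any stationary linear scheme which solves each subproblem once per iteration, and we compute the least memory it needs (Theorem~\ref{thm:memory}). This is our main result. The answer depends only on the inertia of $Q-P$. It shows that one stored number can repair two directions in which $Q-P$ has the wrong sign, and never more than two. The extra memory is at most $\lceil 2N/5\rceil$, whereas preconditioned primal-dual methods may use $N$.

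\subsection{Structure of the paper}
Section~\ref{sec:setting} describes the algorithms. Section~\ref{sec:rate} studies Tan's updates in the smooth case. Section~\ref{sec:main} contains the classification and the memory formula. In Section~\ref{sec:relations} we compare these results with the literature, and in Section~\ref{sec:app} we work out two examples.

\section{The ADMM with two penalty operators}\label{sec:setting}
\subsection{Initial problem and smooth case}
Let $Y$ be a Euclidean space of dimension $N\ge2$. We consider
\begin{equation}\label{eq:P}
\min_{x\in Y}\ g(x)+h(x)
\end{equation}
with $g,h$ proper, convex and lower semi-continuous. A \emph{solution pair} is a point $\xi^*=(x^*,y^*)$ such that $y^*\in\partial h(x^*)$ and $-y^*\in\partial g(x^*)$. In the \emph{smooth case}, $g$ is $\gamma$-strongly convex and $h^*$ is $\delta$-strongly convex. There is then a unique solution pair, and the condition number is $\kappa=1/(\gamma\delta)$.

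As in \cite{Tan}, the problem $\min g_0+h\circ A$ is brought to the form \eqref{eq:P} by setting $g(x)=\inf\{g_0(x_0):Ax_0=x\}$. If $g_0$ is $\gamma_0$-strongly convex, one can take $\gamma=\gamma_0/\nm A^2$, and $\kappa$ is the condition number of \cite{Tan}.

We write $\iota_U$ for the indicator function of a set $U$, and $\nm x_Q^2=\ip{Qx}x$. The symbols $\prec$ and $\preceq$ are only used between self-adjoint operators.

\subsection{The algorithm}
Fix $Q\succ0$ and $P\succ0$. Given any linear operator $\Theta$ on $Y$, we consider
\begin{equation}\label{eq:ADMM}
\begin{cases}
x_n=\arg\min_x\ \big\{g(x)+\ip x{y_n}+\frac12\nm{x-z_n}_Q^2\big\}\\[1mm]
z_{n+1}=\arg\min_z\ \big\{h(z)-\ip z{y_n+\Theta(x_n-z_n)}+\frac12\nm{z-z_n}_P^2\big\}\\[1mm]
y_{n+1}=y_n+\Theta(x_n-z_n)-P(z_{n+1}-z_n).
\end{cases}
\end{equation}
When $\Theta=P$, the second line minimizes $h(z)-\ip z{y_n}+\frac12\nm{x_n-z}^2_P$ and the third one reads $y_{n+1}=y_n+P(x_n-z_{n+1})$. We call this the \emph{uncorrected} ADMM. Tan's algorithm is the case $Q=\Id/\tau$, $P=\Theta=\Id/\tau'$.

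We have $y_n\in\partial h(z_n)$ for $n\ge1$, and we assume it for $n=0$. Then $w_n=Pz_n+y_n$ determines the iteration:
\begin{equation}\label{eq:w}
a_n:=x_n-z_n,\qquad u_n:=-y_n-Qa_n\in\partial g(x_n),\qquad w_{n+1}=w_n+\Theta a_n.
\end{equation}
Hence the algorithm stores $N$ numbers.

\subsection{Linear schemes}\label{sub:schemes}
More generally, a \emph{scheme of memory $d$} has a state $s\in\R^d$ and is given by fixed linear maps $B_i,C_i$, independent of $g$ and $h$:
\begin{equation}\label{eq:scheme}
\begin{cases}
Pz_n+y_n=C_1s_n, & y_n\in\partial h(z_n)\\
Qx_n+u_n=C_2s_n+C_3z_n, & u_n\in\partial g(x_n)\\
s_{n+1}=B_0s_n+B_1z_n+B_2x_n.
\end{cases}
\end{equation}
The first two lines are the two subproblems of \eqref{eq:ADMM}, with arbitrary linear terms. Their solutions are Lipschitz functions of $s_n$. Solving them in the other order amounts to exchanging $(g,Q)$ and $(h,P)$, which does not change the formula of Theorem~\ref{thm:memory}.

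A scheme is \emph{convergent} if, for all $(g,h)$ having a solution pair and all $s_0$, there is a solution pair such that $(x_n,u_n,z_n,y_n)\to(x^*,-y^*,x^*,y^*)$. Its \emph{rate} in the smooth case is the supremum of $\limsup_n\nm{(z_n,y_n)-\xi^*}^{1/n}$ over all $s_0$ and all problems with the given $\gamma,\delta$. Running a scheme \emph{with step $\tau$} means applying it to $(\tau g,\tau h)$. This divides both penalties by $\tau$, and replaces $(\gamma,\delta)$ by $(\tau\gamma,\delta/\tau)$.

A \emph{configuration} is any triple $(s,z,x)\in\R^d\times Y^2$. The equalities in \eqref{eq:scheme} define $y$, $u$ and the \emph{increment} $v=B_0s+B_1z+B_2x-s$ as linear functions of the configuration. We set
\[
\xi=(x,y),\qquad \Gamma=\ip xu+\ip zy .
\]
A solution pair is moved to the origin by replacing $g$ and $h$ with $g(x^*+\cdot)+\ip{y^*}\cdot$ and $h(x^*+\cdot)-\ip{y^*}\cdot$. After this shift we have $\Gamma_n\ge0$ along the iterations, and in the smooth case
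\begin{equation}\label{eq:Gamma}
\Gamma_n\ge\gamma\nm{x_n}^2+\delta\nm{y_n}^2 .
\end{equation}

\section{Rate of the uncorrected ADMM in the smooth case}\label{sec:rate}
In this section we keep Tan's two parameters and only change the shape of one penalty:
\begin{equation}\label{eq:shape}
Q=M/\tau,\qquad P=\Theta=\Id/\tau',
\end{equation}
where $M$ is self-adjoint with extreme eigenvalues $1-\varepsilon$ and $1+\varepsilon$, for some $0\le\varepsilon<1$. Every $Q\succ0$ has this form.

\begin{theorem}\label{thm:rate}
Let $\rho(\tau,\tau')$ be the rate of \eqref{eq:ADMM} with the choice \eqref{eq:shape}, and let $\rho^*$ be its infimum over $\tau,\tau'>0$. Then
\[
\max\Big\{\sqrt{\frac\kappa2},\ \frac{\varepsilon^2\kappa}{16}\Big\}\ \le\ \frac1{1-\rho^*}\ \le\ 4+2\sqrt\kappa+\varepsilon^2\kappa .
\]
\end{theorem}

\subsection{Proof of the upper bound}
Choose $\tau=\tau'$ with $\tau\gamma=\varepsilon^2+\kappa^{-1/2}$, so that $\delta/\tau=1/(\sqrt\kappa+\varepsilon^2\kappa)$. We move the solution pair to the origin and apply the algorithm with $Q=M$, $P=\Theta=\Id$ to $(\tau g,\tau h)$. By \eqref{eq:w},
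$\Gamma=-\ip aw-\nm a^2-\ip x{(M-\Id)a}$.
Using $2\varepsilon\nm x\nm a\le2\varepsilon^2\nm x^2+\frac12\nm a^2$ and \eqref{eq:Gamma}, we get
\[
\nm{w+a}^2-\nm w^2\le-2\Big(\frac{\nm x^2}{\sqrt\kappa}+\frac{\nm y^2}{\sqrt\kappa+\varepsilon^2\kappa}+\frac{\nm a^2}4\Big)
\le-\frac{2\nm w^2}{4+2\sqrt\kappa+\varepsilon^2\kappa}.
\]
The last step is the Cauchy--Schwarz inequality for $w=x+y-a$. The bound follows from $\sqrt{1-2t}\le1-t$.

\subsection{Proof of the lower bound}
Assume that $\rho=\rho(\tau,\tau')<1$, and set $\alpha=\tau\gamma/(1+\tau\gamma)$ and $\beta=\delta/(\delta+\tau')$. We test the algorithm on four problems, on each of which it is linear.

For $g=\frac\gamma2\nm\cdot^2$ and $h=0$, a top eigenvector of $M$ is multiplied by $(1+\varepsilon)/(1+\varepsilon+\tau\gamma)\ge1-\alpha$. For $g=\iota_{\{0\}}$ and $h=\frac1{2\delta}\nm\cdot^2$, the factor is $1-\beta$. For $g=\frac\gamma2\nm\cdot^2$ and $h=\frac1{2\delta}\nm\cdot^2$, a bottom eigenvector is multiplied by $1-(1+\kappa)\hat\alpha\beta$, where $\hat\alpha=\tau\gamma/(1-\varepsilon+\tau\gamma)\ge\alpha$. Therefore
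\begin{equation}\label{eq:three}
1-\rho\le\min\{\alpha,\beta\}\qquad\text{and}\qquad\kappa\alpha\beta<2,
\end{equation}
which gives $1-\rho\le\sqrt{2/\kappa}$.

The plane spanned by the two eigenvectors has orthonormal coordinates in which $M=\left(\begin{smallmatrix}1&\varepsilon\\ \varepsilon&1\end{smallmatrix}\right)$. In these coordinates, let $\ell=(1,-\varepsilon/2)$, $g=\frac\gamma2\nm\cdot^2+\iota_{\R\ell}$ and $h(z)=z_2^2/(2\delta)$. Then $z=(z_1,\delta y_2)$ and $y=(0,y_2)$, and one iteration reads
\[
z_1^+=\frac{\ip{M\ell}z-\tau\ip\ell y}{\ip{M\ell}\ell+\tau\gamma\nm\ell^2},\qquad
y_2^+=(1-\beta)\,y_2-\frac{\varepsilon\,z_1^+}{2(\delta+\tau')} .
\]
The determinant of this map of $(z_1,y_2)$ is
\[
\frac{(1-\varepsilon^2/2)(1-\beta)}{1-3\varepsilon^2/4+\tau\gamma(1+\varepsilon^2/4)}
=\frac{(1-\varepsilon^2/2)(1-\alpha)(1-\beta)}{1-3\varepsilon^2/4+\alpha\varepsilon^2},
\]
and it must be less than $1$. Since $(1-\alpha)(1-\beta)\ge1-\alpha-\beta$, we obtain
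\[
\varepsilon^2/4<(1+\varepsilon^2/2)\,\alpha+(1-\varepsilon^2/2)\,\beta\le2\max\{\alpha,\beta\}.
\]
Together with \eqref{eq:three}, this gives $\varepsilon^2\kappa\,(1-\rho)\le16$. \qed

\section{Convergent schemes and their memory}\label{sec:main}
We now look for schemes which use the same two subproblems and do not suffer from this loss. We start with those which need no extra memory.

\begin{theorem}\label{thm:class}
Algorithm \eqref{eq:ADMM} is convergent if and only if $\Theta$ is self-adjoint, $0\prec\Theta\prec2P$, $\Theta\prec2Q$, and one of the following holds:
\begin{enumerate}
\item[(i)] $Q=P$;
\item[(ii)] $Q-P$ is positive or negative definite, and $\Theta$ is a real multiple of $Q-P$.
\end{enumerate}
In that case there is $c>0$, depending only on $Q,P,\Theta$, such that the rate with step $\tau=\sqrt{\delta/\gamma}$ is at most $1-c/\sqrt\kappa$ whenever $\kappa\ge1$.
\end{theorem}

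Taking $\Theta=P$ shows that Tan's decoupling is the only one which the uncorrected updates tolerate.

\begin{corollary}
The uncorrected ADMM is convergent if and only if $Q=\theta P$ for a scalar $\theta>1/2$.
\end{corollary}

Let $n_+$, $n_0$ and $n_-$ be the numbers of positive, zero and negative eigenvalues of $Q-P$. Our main result covers all pairs of penalties.

\begin{theorem}\label{thm:memory}
The least memory of a convergent scheme \eqref{eq:scheme} is
\begin{equation}\label{eq:dstar}
d^*=N+\min\left\{n_++n_-,\ \left\lceil\frac{n_0+\min(n_+,n_-)}2\right\rceil\right\}.
\end{equation}
It is attained by a scheme whose rate with step $\tau=\sqrt{\delta/\gamma}$ is at most $1-c/\sqrt\kappa$ whenever $\kappa\ge1$, where $c>0$ depends only on $Q$ and $P$.
\end{theorem}

\noindent\textsc{Remark.} If $m=\max(n_+,n_-)$, then $d^*-N\le\min\{2m,\lceil(N-m)/2\rceil\}\le\lceil2N/5\rceil$. Equality holds for the inertia $(N/5,3N/5,N/5)$. If $Q-P$ is invertible, then $d^*-N\le\lceil N/4\rceil$.
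\medskip

The change of variables $(x,z)\mapsto P^{1/2}(x,z)$, $(u,y)\mapsto P^{-1/2}(u,y)$ acts on $P$, $Q$ and $\Theta$ by the same congruence. It preserves memory, convergence, inertia, the conditions of Theorem~\ref{thm:class}, and the dissipativity defined below. In the constructions and in the lower bound we may therefore assume that
\[
P=\Id,\qquad Q=\mathrm{diag}(q_1,\dots,q_N).
\]

\subsection{Proof of convergence}
\subsubsection{Preliminaries}
We call a scheme \emph{dissipative} if it has the two following properties.
\begin{enumerate}
\item[(D1)] The configurations with $v=0$ satisfy $z=x$ and $u=-y$. For each $\xi\in Y^2$, exactly one of them has $(x,y)=\xi$. Its state, which is linear in $\xi$, is denoted by $L\xi$.
\item[(D2)] There is $c_0>0$ such that, for all $(g,h)$ for which the origin is a solution pair, some function $V$ satisfies $c_0\nm s^2\le V(s)\le\nm s^2/c_0$ and
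\[
V(s_{n+1})\le V(s_n)-c_0\big(\Gamma_n+\nm{v_n}^2\big).
\]
\end{enumerate}

\begin{lemma}\label{lem:diss}
A dissipative scheme is convergent. For $\kappa\ge1$, its rate with step $\tau=\sqrt{\delta/\gamma}$ is at most $1-c/\sqrt\kappa$, where $c>0$ depends only on the scheme.
\end{lemma}

\begin{proof}
Let $\xi^*$ be a solution pair. If we subtract from the iterates the configuration attached to $\xi^*$ by (D1), we get iterates of the shifted problem. By (D2), $v_n\to0$ and
\begin{equation}\label{eq:fejer}
\nm{s_m-L\xi^*}\le\nm{s_n-L\xi^*}/c_0\qquad\text{for }m\ge n .
\end{equation}
So $(s_n)$ has a cluster point, whose increment is zero by continuity. By (D1), this point equals $L\bar\xi$ for a solution pair $\bar\xi$. Applying \eqref{eq:fejer} to $\bar\xi$ shows that $s_n\to L\bar\xi$, and convergence follows.

The linear function $s-L\xi$ vanishes when $v=0$. Hence $\nm s^2\le C(\nm x^2+\nm y^2+\nm v^2)$ for all configurations. With the chosen step, both constants in \eqref{eq:Gamma} equal $\kappa^{-1/2}\le1$. Therefore $V(s_{n+1})\le\big(1-c_0^2/(C\sqrt\kappa)\big)V(s_n)$.
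\end{proof}

When checking (D2), we normalize $h(0)=0$, so that $h\ge0$. The function $F=(h+\frac12\nm\cdot^2)^*$ is convex and has a $1$-Lipschitz gradient. For $y\in\partial h(z)$, we have $h(z)\le\ip yz$, and so
\begin{equation}\label{eq:F}
\nabla F(z+y)=z,\qquad\tfrac12\nm z^2\le F(z+y)\le\tfrac12\nm{z+y}^2 .
\end{equation}
From now on we drop the index $n$, and $\Delta$ denotes the change during one iteration.

\subsubsection{The corrected ADMM}
Assume the conditions of Theorem~\ref{thm:class}. Then $S=\Theta^{-1}$ commutes with $Q$, and $S(Q-\Id)=\chi\,\Id$ for some $\chi\in\R$. Property (D1) is clear from \eqref{eq:w}. Let
\[
V(w)=\tfrac12\ip{Sw}w+\chi F(w).
\]
By \eqref{eq:F}, $V$ lies between the positive definite forms $\frac12\ip{Sw}w$ and $\frac12\ip{SQw}w$, and $\nabla V(w)=S(Qz+y)$. By \eqref{eq:w}, $\ip{\nabla V(w)}{\Theta a}=\ip a{Qz+y}=-\Gamma-\ip a{Qa}$. We use the convexity of $F$ if $\chi\le0$, and its smoothness otherwise, to get
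\begin{equation}\label{eq:descent}
\Delta V\le-\Gamma-
\begin{cases}
\ip a{(Q-\Theta/2)a}&\text{if }\chi\le0\\
\ip a{Q(\Id-\Theta/2)a}&\text{if }\chi>0 .
\end{cases}
\end{equation}
Both forms are positive definite, so (D2) holds. With Lemma~\ref{lem:diss}, this proves the sufficiency and the rate in Theorem~\ref{thm:class}.

\subsubsection{A scheme of memory $N+n_++n_-$}
Set $w=z+y$, $\bar w=z-y$, $w'=Q^{1/2}x+Q^{-1/2}u$ and $\bar w'=Q^{1/2}x-Q^{-1/2}u$. In each coordinate,
\begin{equation}\label{eq:waves}
w_i^2+w_i'^2-\bar w_i^2-\bar w_i'^2=4(x_iu_i+z_iy_i).
\end{equation}
On the plane $\{x_i=z_i,\ u_i=-y_i\}$, the right-hand side vanishes and $(\bar w_i,\bar w_i')$ are coordinates. So this plane has the equation $(w_i,w_i')=O_i(\bar w_i,\bar w_i')$ for an orthogonal matrix $O_i$. If $q_i=1$, then $O_i$ exchanges the two entries.

The state $s$ consists of $w$ and of those $w_i'$ for which $q_i\ne1$. We solve the first subproblem, we set $w_i'=\bar w_i$ whenever $q_i=1$, and we solve the second subproblem. Let $\hat s$ have the entry $\bar w_i'$ in place of $w_i$ if $q_i=1$, and the entries $O_i(\bar w_i,\bar w_i')$ in place of $(w_i,w'_i)$ otherwise. The new state is $(s+\hat s)/2$.

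The increment vanishes exactly when all the equations of the planes hold, which gives (D1). Summing \eqref{eq:waves} yields $\nm{\hat s}^2=\nm s^2-4\Gamma$. Hence $\Delta\nm s^2=-2\Gamma-\nm v^2$, which is (D2).

\subsubsection{A scheme of memory $N+\lceil(n_0+n_-)/2\rceil$}\label{sub:half}
The corrected ADMM would apply if we had $q_i>1$ for all $i$. We group the other indices in pairs. For one index of a pair we emulate a smaller $P$, and for the other one a larger $Q$. The point is that a single fast variable can drive both emulations.

Let $j=\lceil(n_0+n_-)/2\rceil$, and split $\{i:q_i\le1\}$ into two sets $I_1,I_2$ of size at most $j$. Let $(\mathbf e_i)$ be the canonical basis. Let $J_1:\R^j\to Y$ have the columns $\sqrt{1-q_i/2}\,\mathbf e_i$ for $i\in I_1$, and let $J_2:\R^j\to Y$ have the columns $\mathbf e_i$ for $i\in I_2$. A zero column is added if needed. Then
\[
\nm{J_1}<1,\qquad\tilde Q:=Q+J_2J_2^*,\qquad D:=\tilde Q-(\Id-J_1J_1^*)\succ0 .
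\]
The state is $s=(\zeta,\phi)\in Y\times\R^j$, and we write $e=\phi-J_1^*\zeta$. For a small $t>0$, one iteration is
\begin{equation}\label{eq:half}
\begin{cases}
z+y=D\zeta+J_1e,\quad y\in\partial h(z), & b:=(e-J_1^*z)/t\\[1mm]
Qx+u=Qz-y+J_2b,\quad u\in\partial g(x), & a:=x-z,\quad r:=b+J_2^*a\\[1mm]
(D-tJ_1J_2^*)\,\Delta\zeta=t^3(Da-J_2r), & \Delta\phi=-t^2r .
\end{cases}
\end{equation}
The increment vanishes if and only if $a=0$ and $b=0$. In that case $u=-y$, $e=J_1^*z$ and $D\zeta=z+y-J_1J_1^*z$. This proves (D1).

We turn to (D2). Below, $c$ and $C$ are positive constants which depend only on $Q$ and may change from line to line, and $t$ is small enough in terms of $Q$. We will use
\begin{equation}\label{eq:sizes}
\nm b\le C(\nm a+\nm r),\qquad\nm{\Delta\zeta}\le Ct^3(\nm a+\nm r).
\end{equation}

\paragraph{First inequality.}
From \eqref{eq:half}, we have $u+y=-\tilde Qa+J_2r$ and $\tilde Qz+y=D(z+\zeta)+tJ_1b$. Since $\Gamma=\ip{z+a}{u+y}-\ip ay$, it follows that
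\begin{equation}\label{eq:identity}
\ip a{D(z+\zeta)}-\ip z{J_2r}=-\Gamma-\ip a{\tilde Qa}+\ip a{J_2r-tJ_1b}.
\end{equation}
Define
\[
V_1(\zeta,\phi)=\tfrac12\ip{D\zeta}\zeta+F(D\zeta+J_1e)-\tfrac12\nm e^2-t\ip\zeta{J_2\phi}.
\]
Its gradient is $C$-Lipschitz. Using $\phi=J_1^*(z+\zeta)+tb$, we find
\[
\nabla_\zeta V_1=(D-tJ_2J_1^*)(z+\zeta)+t(J_1-tJ_2)b,\qquad\nabla_\phi V_1=-tb-tJ_2^*\zeta .
\]
In the product with the increment, the terms $\ip\zeta{J_2r}$ cancel:
\[
\ip{\nabla V_1}{\Delta s}=t^3\big(\ip a{D(z+\zeta)}-\ip z{J_2r}\big)+t\ip{(J_1-tJ_2)b}{\Delta\zeta}+t^3\ip br .
\]
We insert \eqref{eq:identity} and \eqref{eq:sizes} into $\Delta V_1\le\ip{\nabla V_1}{\Delta s}+C\nm{\Delta s}^2$. This gives
\[
\Delta V_1\le-t^3\Gamma-t^3\ip a{\tilde Qa}+Ct^3\nm r(\nm a+\nm r)+Ct^4(\nm a+\nm r)^2,
\]
and by Young's inequality
\begin{equation}\label{eq:V1}
\Delta V_1\le-t^3\Gamma-ct^3\nm a^2+Ct^3\nm r^2 .
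\end{equation}

\paragraph{Second inequality.}
Let $K=(g+\frac12\nm\cdot_Q^2)^*$, $\pi=(z,y)$ and
\[
\psi(b;\pi)=\tfrac12\nm b^2+K(Qz-y+J_2b)-\ip z{J_2b},\qquad V_2(b;\pi)=\psi(b;\pi)-\min\psi(\cdot\,;\pi).
\]
The function $\psi$ is $1$-strongly convex in $b$. Its gradient $\nabla_b\psi=r$ is $C$-Lipschitz in $(b,\pi)$ and vanishes at the origin. In particular,
\begin{equation}\label{eq:V2size}
c\nm r^2\le V_2\le\tfrac12\nm r^2,\qquad\nm b\le\nm r+\nm{\nabla_b\psi(0;\pi)}\le\nm r+C\nm s .
\end{equation}
Let $\pi^+=\pi+\Delta\pi$, and let $\bar b$ minimize $\psi(\cdot\,;\pi^+)$. Then $\nm{b-\bar b}\le\nm r+C\nm{\Delta\pi}$ and $V_2(b;\pi)\ge\psi(b;\pi)-\psi(\bar b;\pi)$. The function $\psi(\cdot\,;\pi^+)-\psi(\cdot\,;\pi)$ is $C\nm{\Delta\pi}$-Lipschitz, so $V_2(b;\pi^+)-V_2(b;\pi)\le C\nm{\Delta\pi}\nm{b-\bar b}$. We then move $b$ to $b+\Delta b$ and obtain
\begin{equation}\label{eq:V2a}
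\Delta V_2\le\ip r{\Delta b}+C\big(\nm r\nm{\Delta\pi}+\nm{\Delta\pi}^2+\nm{\Delta b}^2\big).
\end{equation}
Next,
\[
tb=\phi-J_1^*\zeta-J_1^*\nabla F\big((D-J_1J_1^*)\zeta+J_1\phi\big)
\]
is $C$-Lipschitz in $s$, and strongly monotone in $\phi$ with modulus $1-\nm{J_1}^2$. Thus $t\ip{\Delta b}{\Delta\phi}\ge c\nm{\Delta\phi}^2-C\nm{\Delta\phi}\nm{\Delta\zeta}$. With $\Delta\phi=-t^2r$ and \eqref{eq:sizes}, we get
\[
\ip r{\Delta b}\le-ct\nm r^2+Ct^2\nm r(\nm a+\nm r),\qquad
\nm{\Delta\pi}+t\nm{\Delta b}\le C(t^3\nm a+t^2\nm r).
\]
So \eqref{eq:V2a} and Young's inequality yield
\begin{equation}\label{eq:V2}
\Delta V_2\le-ct\nm r^2+Ct^3\nm a^2 .
\end{equation}

\paragraph{End of the construction.}
Let $V=V_1+tV_2$, seen as a function of $s$. By \eqref{eq:V1} and \eqref{eq:V2},
\[
\Delta V\le-t^3\Gamma-(c-Ct)\big(t^3\nm a^2+t^2\nm r^2\big).
\]
It remains to bound $V$. We use \eqref{eq:F}, $\nm{J_1}<1$, $e=J_1^*z+tb$ and $\phi=J_1^*(z+\zeta)+tb$:
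\[
V_1\ge c(\nm\zeta^2+\nm z^2)-Ct^2\nm b^2-Ct\nm s^2\ge(c-Ct)\nm s^2-Ct^2\nm b^2 .
\]
By \eqref{eq:V2size}, it follows that $V\ge(c-Ct)(\nm s^2+t\nm r^2)$. Also $\nm r\le C\nm s/t$, so $V\le C\nm s^2/t$. Since $\nm v\le C(\nm a+\nm r)$, any fixed small $t$ gives (D2).

\subsubsection{Exchanging the signs}
The quadruple $(\tilde x,\tilde u,\tilde z,\tilde y)=(-u,-x,y,z)$ satisfies $\tilde u\in\partial\tilde g(\tilde x)$ and $\tilde y\in\partial\tilde h(\tilde z)$ for $\tilde g=g^*(-\,\cdot)$ and $\tilde h=h^*$. Moreover $P^{-1}\tilde z+\tilde y=P^{-1}(Pz+y)$ and $Q^{-1}\tilde x+\tilde u=-Q^{-1}(Qx+u)$. So a scheme for the penalties $(Q^{-1},P^{-1})$, applied to $(\tilde g,\tilde h)$, is a scheme for the penalties $(Q,P)$ applied to $(g,h)$. This substitution preserves $\Gamma$, (D1) and (D2), and it exchanges $n_+$ and $n_-$. We get a dissipative scheme of memory $N+\lceil(n_0+n_+)/2\rceil$.

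The best of our three schemes has memory $d^*$. By Lemma~\ref{lem:diss}, the existence part of Theorem~\ref{thm:memory} is proved.

\subsection{Proof of the necessary conditions}
We now fix a convergent scheme of memory $d$.

\subsubsection{A normal form}
The subspace $\{s:C_1B_0^is=C_2B_0^is=0\text{ for all }i\ge0\}$ is invariant under $B_0$ and has no influence on $(x_n,u_n,z_n,y_n)$. Passing to the quotient can only decrease $d$, so we assume that this subspace is $\{0\}$. This already holds for \eqref{eq:ADMM}.

\begin{lemma}\label{lem:normal}
The pair $(\xi,v)$ is a system of linear coordinates on the space of configurations. There are linear maps $L,Z,R$ such that
\begin{equation}\label{eq:normal}
s=L\xi-Zv,\qquad(u+y,\ z-x)=-Rv .
\end{equation}
Moreover $\ker L\subset\{(x,-x):x\in Y\}$ and $\ker R^*\subset\{(x,-Qx):x\in Y\}$. Both kernels have dimension at least $k:=2N-d$. In particular, $d\ge N$.
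\end{lemma}

\begin{proof}
For $i<d$, the vectors $C_1B_0^is_n$ and $C_2B_0^is_n$ are fixed linear functions of the quadruples $(x_m,u_m,z_m,y_m)$, $n\le m<n+d$. By our assumption and the Cayley--Hamilton theorem, so is $s_n$. Hence $s_n$ converges, and its limit is $L\xi^*$, where $L$ is linear and $\xi^*$ is the limit pair.

Every $\xi=(x,y)$ is the only solution pair for $g=\frac12\nm{\cdot-x}^2-\ip y\cdot$ and $h=\frac12\nm{\cdot-x}^2+\ip y\cdot$. The limit configurations $(L\xi,x,x)$ therefore form a subspace of dimension $2N$, on which $v=0$ and $u=-y$. For $\xi=0$ the iteration is linear and all its orbits tend to $0$, so $v$ takes every value in $\R^d$. Thus $\{v=0\}$ has dimension $2N$ and is equal to that subspace. It follows that $(\xi,v)$ are coordinates. The functions $s-L\xi$ and $(u+y,z-x)$ vanish on $\{v=0\}$, which gives \eqref{eq:normal}.

If $L\xi=0$, then $x+y=C_1L\xi=0$. If $R^*(x',y')=0$, then $\ip{x'}{u+y}+\ip{y'}{z-x}=0$ for all configurations, and those of the form $(0,0,x)$ give $Qx'+y'=0$. Finally, $L$ and $R$ have rank at most $d$.
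\end{proof}

\subsubsection{The slow modes}
By \eqref{eq:normal}, a slowly moving trajectory behaves like a proximal point method with preconditioner
\[
E:=RL=\begin{pmatrix}E_{11}&E_{12}\\E_{21}&E_{22}\end{pmatrix}\quad\text{on }Y\times Y .
\]
This operator need be neither self-adjoint nor positive. The next lemma shows that convergence leaves very little room for either defect.

\begin{lemma}\label{lem:E}
We have $\ip\xi{E\xi}>0$ for all $\xi=(x,y)\ne0$ such that $\ip xy=0$. There is $\chi\in\R$ such that $E_{12}-E_{21}^*=\chi\,\Id$. If $N\ge3$, then $E_{11}$ and $E_{22}$ are self-adjoint.
\end{lemma}

\begin{proof}
Let $U,W$ be subspaces of $Y$, and let $G,H\succeq0$. We take $g=\iota_U+\frac12\ip{G\cdot}\cdot$ and $h^*=\iota_W+\frac12\ip{H\cdot}\cdot$, so that the origin is a solution pair. Let $\Pi$ be the orthogonal projection onto $U\times W$, and let $T\xi=(Gx+y,\ Hy-x)$. By \eqref{eq:normal}, the two inclusions in \eqref{eq:scheme} hold if and only if
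\begin{equation}\label{eq:adm}
\xi\in U\times W\qquad\text{and}\qquad\Pi(T\xi+Rv)=0 .
\end{equation}

\emph{Step 1: no growing mode.} Let $\mu\in\mathbb C$ have positive real part, with $\Id+\mu Z$ invertible. Then
\begin{equation}\label{eq:pencil}
\Pi\big(T+\mu R(\Id+\mu Z)^{-1}L\big)\ \text{ is invertible on the complexification of }U\times W .
\end{equation}
Indeed, let $\xi\ne0$ be a null vector, and set $v=\mu(\Id+\mu Z)^{-1}L\xi$. Then $v=\mu s$ by \eqref{eq:normal}. The real and imaginary parts of $(1+\mu)^n(\xi,v)$ are trajectories of the scheme, and $\xi_n$ is unbounded along one of them. This is impossible.

\emph{Step 2: a limit polynomial.} From now on $U$ and $W$ are orthogonal to each other. We identify them with matrices whose columns are orthonormal bases, and we let $E_0$ be the matrix of $\Pi E$ on $U\times W$. This matrix is invertible. Otherwise, take a null vector $\xi\neq0$ and $G=H=0$. Then $\Pi T\xi=0$, and $(\xi_n,v_n)=(n\xi,L\xi)$ is an unbounded trajectory by \eqref{eq:normal} and \eqref{eq:adm}.

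Let $X$ be any $\dim W\times\dim U$ matrix, and let $G_0,H_0\succeq0$. For $\eta>0$, we apply \eqref{eq:pencil} with the bases $U+\eta WX$ and $W$, with the quadratic forms whose matrices in these bases are $\eta G_0$ and $\eta H_0$, and with $\mu=\eta\nu$. We divide the matrix of the resulting bilinear form by $\eta$ and let $\eta\to0$. Its determinant converges, locally uniformly in $\nu$, to
\[
p(\nu)=\det\left(\nu E_0+\begin{pmatrix}G_0&X^{\mathsf T}\\-X&H_0\end{pmatrix}\right).
\]
This polynomial is not zero. By Hurwitz's theorem, it has no root with positive real part.

\emph{Step 3: two lines.} Let $\dim U=\dim W=1$ and $E_0=(e_{ij})$. Then
\[
p(\nu)=\nu^2\det E_0+\nu\big(G_0e_{22}+H_0e_{11}+X(e_{12}-e_{21})\big)+G_0H_0+X^2 .
\]
For $X\ne0$ the constant term is positive, so all the coefficients must be nonnegative. Hence $e_{12}=e_{21}$, $e_{11},e_{22}\ge0$ and $\det E_0>0$, that is, $E_0\succ0$. As $N\ge2$, every $\xi$ with $\ip xy=0$ belongs to such a plane $U\times W$, which proves the first claim. We have also shown that $\ip x{(E_{12}-E_{21}^*)y}=0$ whenever $\ip xy=0$, which proves the second one.

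\emph{Step 4: a plane and a line.} Let $N\ge3$, let $U$ be any plane, and let $W$ be a line orthogonal to it. By Step~3,
$E_0=\left(\begin{smallmatrix}E_U&\ell\\ \ell^{\mathsf T}&f\end{smallmatrix}\right)$
for some vector $\ell$ and scalar $f$, and its symmetric part is positive definite. Suppose that $E_U$ is not symmetric.

For $G_0=0$ and $H_0=0$, the sum of the roots of $p$ is nonpositive and linear in $X$, so it is zero. This means that the off-diagonal blocks of $E_0^{-1}$ are transposes of each other. With $\Sigma=E_U-\ell\ell^{\mathsf T}/f$, it reads $(\Sigma^{-1}-\Sigma^{-\mathsf T})\ell=0$. A nonzero skew-symmetric $2\times2$ matrix is invertible, so $\ell=0$.

Now take $G_0=k_1k_1^{\mathsf T}$, $X=k_2^{\mathsf T}$ and $H_0=0$, with $k_1,k_2\in\R^2$. Let $\omega(k)=k^{\mathsf T}\mathrm{adj}(E_U)\,k$, where $\mathrm{adj}$ is the adjugate. Then
\[
p(\nu)=f\det(E_U)\,\nu^3+f\,\omega(k_1)\,\nu^2+\omega(k_2)\,\nu+\det(k_1,k_2)^2 .
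\]
The form $\omega$ is positive definite, with determinant $\det E_U^{\rm sym}$, where $E_U^{\rm sym}$ is the symmetric part. Choose $k_1,k_2$ nonzero and $\omega$-orthogonal, so that $\omega(k_1)\omega(k_2)=\det E_U^{\rm sym}\det(k_1,k_2)^2$. By the Routh--Hurwitz criterion, the product of the two middle coefficients of $p$ is at least the product of the two outer ones. Thus $\det E_U^{\rm sym}\ge\det E_U$, which is false for a nonsymmetric $2\times2$ matrix.

So $E_U$ is symmetric for every plane $U$, and $E_{11}$ is self-adjoint. Exchanging the roles of $U$ and $W$ in $p$ gives the same for $E_{22}$.
\end{proof}

\subsubsection{Case $d=N$}
In this case the inclusions of Lemma~\ref{lem:normal} are equalities. So there is an operator $S$ such that $\ip{\xi'}{E\xi}=\ip{Qx'+y'}{S(x+y)}$ for all $\xi,\xi'$. By Lemma~\ref{lem:E}, $\ip y{Sy}>0$ for $y\ne0$, and $QS-S^*=\chi\,\Id$. In coordinates,
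\[
(q_i-1)S_{ii}=\chi,\qquad S_{ji}=q_iS_{ij}\quad(i\ne j).
\]
Since $S_{ii}>0$, all the numbers $q_i-1$ have the sign of $\chi$. If $\chi=0$, then $Q=\Id$ and $S$ is self-adjoint. If $\chi\ne0$, then $Q-\Id$ is definite. Moreover $S_{ij}=q_iq_jS_{ij}$ with $q_iq_j\ne1$ for $i\ne j$, so that $S=\chi(Q-\Id)^{-1}$. In particular, \emph{$d=N$ is possible only if $Q-P$ is zero or definite.}

For Algorithm \eqref{eq:ADMM}, the increment $v=\Theta a$ takes every value, so $\Theta$ is invertible. By \eqref{eq:w}, $L\xi=x+y$ and $Rv=(Q\Theta^{-1}v,\Theta^{-1}v)$, hence $S=\Theta^{-1}$. Therefore $\Theta\succ0$, and (i) or (ii) holds. For $(g,h)=(0,\iota_{\{0\}})$ the iteration is $w\mapsto(\Id-\Theta Q^{-1})w$, and for $(g,h)=(\iota_{\{0\}},0)$ it is $w\mapsto(\Id-\Theta)w$. In both cases all orbits must tend to $0$, so $\Theta\prec2Q$ and $\Theta\prec2P$. This completes the proof of Theorem~\ref{thm:class}. \qed

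\subsubsection{End of the proof}
It remains to show that $d\ge d^*$. If $N=2$, then $d^*=2$ when $Q-P$ is zero or definite, and $d^*=3$ otherwise, so we are done. Assume that $N\ge3$, and that $k=2N-d\ge1$, since otherwise there is nothing to prove. By Lemma~\ref{lem:E},
\begin{equation}\label{eq:skew}
(E-E^*)(x,y)=\chi\,(y,-x).
\end{equation}

\paragraph{Case $\chi=0$.}
Here $E=RL=L^*R^*$, so $\ker E$ contains both $\ker L$ and $\ker R^*$. On the other hand,
\[
\dim\ker E\le\dim\ker L+\dim\ker R=\dim\ker L+\dim\ker R^*-k .
\]
Hence $\dim(\ker L\cap\ker R^*)\ge k$. By Lemma~\ref{lem:normal}, this intersection consists of points $(x,-x)$ with $Qx=x$. So $k\le n_0$, that is, $d\ge N+n_++n_-$.

\paragraph{Case $\chi\ne0$.}
Finsler's lemma \cite{Fin} states that if a real quadratic form is positive at all the nonzero points where a second form vanishes, then it becomes positive definite after adding a suitable real multiple of the second form. By Lemma~\ref{lem:E}, there is thus $\lambda\in\R$ such that $\ip\xi{E\xi}-\lambda\ip xy$ is positive definite on $Y^2$.

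Let $\xi=(x,-x)\in\ker L$ and $\xi'=(x',-Qx')\in\ker R^*$. We have $E\xi=0$ and $E^*\xi'=0$. Since $E-E^*$ is invertible, $\xi+\xi'$ vanishes only if $\xi=\xi'=0$. Moreover, by \eqref{eq:skew},
\[
\ip{\xi+\xi'}{E(\xi+\xi')}=\ip\xi{(E-E^*)\xi'}=\chi\ip x{(\Id-Q)x'} .
\]
Consequently the quadratic form
\begin{align*}
\Psi(x,x')&=\chi\ip x{(\Id-Q)x'}+\lambda\ip{x+x'}{x+Qx'}\\
&=\sum_{i=1}^N\Big(\lambda x_i^2+\lambda q_i\,x_i'^2+\big(\lambda(1+q_i)+\chi(1-q_i)\big)\,x_ix_i'\Big)
\end{align*}
is positive definite on a subspace of $Y^2$ of dimension $\dim\ker L+\dim\ker R^*\ge2k$. Taking $x'=0$ shows that $\lambda>0$. The $i$-th term of the sum can be positive definite only if
\[
\lambda(1+q_i)+\chi(1-q_i)<2\lambda\sqrt{q_i}\le\lambda(1+q_i),
\]
hence only if $q_i-1$ has the sign of $\chi$. Every other term has at most one positive eigenvalue. So $\Psi$ has at most $N+\max(n_+,n_-)$ positive eigenvalues, and $2k\le N+\max(n_+,n_-)$. This reads
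\[
d\ge N+\frac{n_0+\min(n_+,n_-)}2 .
\]
In both cases $d\ge d^*$, and Theorem~\ref{thm:memory} is proved. \qed

\section{Relations to other methods}\label{sec:relations}
\subsection{Unequal scalar steps}
The closest work is that of \textsc{Nilsson}, \textsc{\AA kerman} and \textsc{Giselsson} \cite{NAG}. Their Theorem~3.3 contains the convergence criterion of Theorem~\ref{thm:class} when $Q$, $P$ and $\Theta$ are scalars. The idea of adding a function value to the quadratic Lyapunov function is theirs, and \eqref{eq:descent} is an operator version of it. For scalars, one of (i) and (ii) always holds, so the obstruction studied here does not appear. \textsc{Santamaria} \cite{San} allows a variable relaxation and a fixed metric, which is common to both subproblems. Unequal scalar steps are also studied in \cite{DP,BRT} under additional monotonicity or cocoercivity assumptions. In the smooth case with scalar steps, rates of order $1-c/\sqrt\kappa$ with better constants than ours are given in \cite{Tan,Gis,BR}. What Theorem~\ref{thm:rate} adds is the exact order of the dependence on $\varepsilon$.

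\subsection{Preconditioned methods}
With $Q=P$, the ADMM is the usual one in another metric \cite{GB}. When $P\preceq Q$, two different metrics can be handled by the oPDHG with $\theta=1$. This is a proximal point method with preconditioner $\left(\begin{smallmatrix}Q&-\Id\\-\Id&P^{-1}\end{smallmatrix}\right)$, whose state can be reduced to the rank of this matrix \cite{BCLN}. That rank is $N+n_++n_-$. Our scheme with this memory is a variant of the same idea, written as an averaged nonexpansive iteration. Theorem~\ref{thm:memory} shows that this memory is optimal only when $Q-P$ has a large kernel. The analysis of \eqref{eq:half} borrows the composite Lyapunov functions of singular perturbation theory \cite{KKO}.

\subsection{Minimal lifting}
Lower bounds on the memory of splitting methods start with \textsc{Ryu} \cite{Ryu}, and were extended in \cite{MT,MBG,ABT}. These works deal with monotone inclusions and count whole copies of the underlying spaces. Their memory bounds come from the requirement that fixed points encode solutions. Lemma~\ref{lem:normal} is an argument of that kind, and it only gives $d\ge N$. The additional term in \eqref{eq:dstar} comes from stability, through Lemma~\ref{lem:E}. Ryu also uses stability to force equal steps, but this relies on monotone operators which are not subdifferentials, and the conclusion fails for convex functions \cite{NAG}.

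\section{Applications}\label{sec:app}
\subsection{Restoring the acceleration}
We return to the setting of Theorem~\ref{thm:rate}, with $\varepsilon\le1/2$. We keep the two kinds of subproblems and choose
\[
\tau=2\sqrt{\delta/\gamma},\qquad Q=\frac M\tau,\qquad P=\frac2\tau\,\Id,\qquad\Theta=\frac{P-Q}3 .
\]
After scaling the functions by $\tau$, the constants in \eqref{eq:Gamma} are $2/\sqrt\kappa$ and $1/(2\sqrt\kappa)$, and we have $\frac16\Id\preceq\Theta\preceq\frac12\Id\preceq Q$. The first case of \eqref{eq:descent} applies, and it is invariant under the normalization of $P$. It gives
\[
\Delta V\le-\frac{2\nm x^2}{\sqrt\kappa}-\frac{\nm y^2}{2\sqrt\kappa}-\frac{\nm a^2}4\le-\frac{\nm w^2}{4\sqrt\kappa+16},
\]
because $w=2x+y-2a$. Since $V\le\frac12\ip{\Theta^{-1}w}w\le3\nm w^2$, the rate satisfies $1/(1-\rho)\le24\sqrt\kappa+96$. For $\varepsilon=1/2$, every tuning of the uncorrected ADMM has $1-\rho\le64/\kappa$. The correction costs one product with $M$ per iteration, and no memory.

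\subsection{Pixelwise penalties}
Consider a constant penalty $Q=\Id/\tau$ in the linear system and a diagonal penalty $P=\mathrm{diag}(1/\tau_i')$ in the separable step. If all the $\tau_i'$ lie strictly on the same side of $\tau$, Theorem~\ref{thm:class} prescribes diagonal multiplier steps proportional to $\lvert1/\tau_i'-1/\tau\rvert$, instead of the usual $1/\tau_i'$. If $m\le N/2$ of them lie strictly on one side and all the others strictly on the opposite side, exactly $\lceil m/2\rceil$ more numbers are needed. These necessity statements concern schemes which converge for all $(g,h)$. A particular separable problem may tolerate more.

\section{Conclusion}
Tan's two penalty parameters can be replaced by two arbitrary operators, but not for free. With her updates, acceleration is lost as soon as the operators depart from proportionality by more than the order $\kappa^{-1/4}$. When their difference is definite, using this difference in the multiplier update restores it. Otherwise, unless they are equal, convergence on all convex problems requires extra memory, and the inertia of the difference gives the exact amount. Our lower bound is restricted to stationary linear schemes which solve each subproblem once per iteration. The scheme \eqref{eq:half} shows that the bound is attained with the accelerated order, but we have not optimized its constant and do not claim that it is efficient in practice.

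\end{document}
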